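# Random submatrix descent for optimal transport with random costs: the critical width and the convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to solve an $n\times n$ optimal transport problem is to reoptimize a random $m\times m$ submatrix of the plan at each step. This method can stall at a non-optimal plan, and in the worst case no width $m<n$ is safe. We determine the width that a typical instance requires. For uniform marginals and independent exponential or uniform costs, the critical width has order $\sqrt n$. If $m/\sqrt n\to\infty$, then with high probability every plan that is optimal on all its $m\times m$ submatrices is globally optimal. If $m/\sqrt n\to0$, then with high probability stall points exist. For exponential costs we also bound the error of the worst stall point from below. Finally, we show that the best constant in the expected Gauss-Southwell-$q$ rule is $\exp(-\Theta(\sqrt n\log n))$ in probability, for uniform, band and sufficiently wide submatrix working sets alike.

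## 1 Introduction

**Background and motivation.** Xie, Wang and Zhang [1] solve discrete optimal transport (OT) by random block coordinate descent (RBCD). Each iteration selects a working set of entries of the plan and optimizes over them exactly. Random $m\times m$ submatrices perform well in their experiments, but a $3\times3$ example in their appendix shows that this rule can stall. They therefore mix it with randomly permuted diagonal bands of width $p$. For the band rule, they prove that the expected optimality gap contracts by a factor $1-v$, where
$$v\ge\frac{n(p-2)}{(n^2-3)(n!)^2}=e^{-\Theta(n\log n)} .$$

The obstruction exists at every size. Put cost $1$ on the diagonal, cost $0$ on a cyclic shift and cost $2n$ elsewhere. Then the identity plan is not optimal, yet no submatrix of width less than $n$ improves it. On the other hand, the largest experiment in [1] uses only $m=\lceil\sqrt{10n}\,\rceil$. This raises a question: *on a typical instance, how wide must the submatrix be for all stall points to disappear?*

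**Theoretical contributions.** We answer this question for the standard average-case model, with uniform marginals and independent exponential costs.

1. For $m\ge40\sqrt n$ and large $n$, a stall point exists with probability at most $1000\,n/m^2$ (Theorem 1). Thus subproblems with $O(n)$ variables suffice, with any prescribed confidence and from every starting plan.
2. For $m=o(\sqrt n)$, stall points exist with high probability (Theorem 2). For $m\le n^{1/3}/\log n$, one of them has gap at least $m^{-3}(\log n)^{-2}$ (Theorem 3).
3. The best constant $v$ is $\exp(-\Theta(\sqrt n\log n))$ in probability (Theorem 4).

The first statement is the main result. It concerns all $n!$ permutations at once, whatever their cost. We parametrize a non-optimal permutation by its minimum cycle mean $-\epsilon$. Relaxing optimality by $\epsilon$ increases the expected number of permutations by a factor of at most $e^{n^2\epsilon}$. Forbidding short improving cycles decreases it by a factor of about $e^{-cnm^2\epsilon}$. Once $m$ is a large multiple of $\sqrt n$, the second effect wins for every $\epsilon$.

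**Previous research on RBCD and local optimality.** The analysis in [1] extends the conformal decomposition argument of Tseng and Yun [2] to random working sets. Permutations without short improving cycles are called $m$-cycle stable by Jiang, Liu, Qiu and Yu [3]. They give deterministic conditions, such as the Monge property, under which pairwise stability implies optimality. The same notion appears in the study of minibatch reflow by Chambolle and Hertrich [4]. We know of no earlier work that determines the critical width, or the rate of RBCD, for random costs.

**Existing results on random assignment.** With exponential costs, the optimal value has mean $\sum_{k\le n}k^{-2}<2$ [5, 6]. Near-optimal assignments are studied in [7, 8]. Houdayer and Martin [9] observed numerically that low-lying excitations of the related non-bipartite matching problem have size of order $\sqrt n$. Their observation suggests Theorem 2, but does not address local optima of higher cost.

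The closest work in method is that of Mordant [10]. He uses rooted shortest-path potentials as coordinates, a reference law with independent exponential spacings, and a matrix-tree computation for nested neighborhoods. Lemmas 2, 3(i)–(ii) and 5 are versions of these tools for exponential costs. The law of the tree in this case is also derived in [11], and conditioning on an optimal basis goes back to [12]. These tools describe the optimal permutation. We extend the coordinates to non-optimal permutations through the link between cycle means and approximate dual feasibility [13].

**Organization.** Section 2 reduces the problem to cycles, and Section 3 develops the reference law. Section 4 determines the critical width, and Section 5 derives the convergence rates. Section 6 concludes. The appendix treats other cost distributions.

*Notation.* We write $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$ and $(n)_\ell=n(n-1)\cdots(n-\ell+1)$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Unless stated otherwise, the entries of $C$ are independent $\mathrm{Exp}(1)$ variables and $n$ is sufficiently large.

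## 2 Stall points and exchange cycles

After multiplying the plan by $n$, the OT problem with uniform marginals is
$$\min\ \langle C,X\rangle\quad\text{subject to}\quad X\mathbf 1=X^T\mathbf 1=\mathbf 1,\quad X\ge0 .$$
Let $c^*=c^*(C)$ be its value, and put $\operatorname{gap}(X)=\langle C,X\rangle-c^*$. We identify permutations with their matrices. Almost surely, distinct permutations have distinct costs, and we assume this throughout.

For a working set $\mathcal I\subseteq[n]^2$, define
$$q(X;\mathcal I)=\min\{\langle C,D\rangle: X+D\text{ is feasible and }D\text{ vanishes outside }\mathcal I\}.$$
An RBCD iteration draws $\mathcal I$ and adds a minimizer $D$ to $X$. For a given sampling rule, let
$$v(C)=\inf_{X:\ \operatorname{gap}(X)>0}\frac{\mathbb E_{\mathcal I}[-q(X;\mathcal I)]}{\operatorname{gap}(X)} .$$
This is the largest constant for which the expected Gauss-Southwell-$q$ rule of [1] holds at every feasible plan. It gives $\mathbb E[\operatorname{gap}(X^k)\mid C]\le(1-v(C))^k\operatorname{gap}(X^0)$.

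**Definition 1.** A *stall point of width $m$* is a non-optimal feasible $X$ such that $q(X;\mathcal I)=0$ for every $m\times m$ submatrix $\mathcal I$. The *critical width* $m_*(C)$ is the least $m$ for which there is no stall point.

A *cycle* $z$ of length $|z|=\ell\ge2$ is a cyclic permutation of $\ell$ of the rows. Applying it to a permutation $\sigma$ changes $2\ell$ entries, and changes the cost by the *weight*
$$w_\sigma(z)=\sum_{i\in z}\big(C_{i,\sigma(z(i))}-C_{i,\sigma(i)}\big).$$
This is the weight of a directed cycle when the arc $i\to j$ has weight $C_{i,\sigma(j)}-C_{i,\sigma(i)}$. For non-optimal $\sigma$, put
$$\epsilon(\sigma)=-\min_z \frac{w_\sigma(z)}{|z|}>0 .$$
Since $\sigma$ differs from the optimum by disjoint cycles, $\operatorname{gap}(\sigma)\le n\,\epsilon(\sigma)$.

**Definition 2.** A non-optimal permutation $\sigma$ is *$m$-slow* if $w_\sigma(z)>-\epsilon(\sigma)$ for every cycle with $|z|\le m$.

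All our sampling rules are invariant under row and column permutations. Hence the probability that $\mathcal I$ contains the $2\ell$ entries of a given cycle depends only on $\ell$. We denote it by $\rho_\ell$.

**Lemma 1.**

(i) *A stall point of width $m$ exists if and only if some non-optimal permutation has no negative cycle of length at most $m$. Such a permutation is itself a stall point, and it is $m$-slow.*

(ii) *If no permutation is $m$-slow, then $v(C)\ge n^{-1}\min_{2\le\ell\le m}\rho_\ell$.*

(iii) *The second-best permutation differs from the best by a single cycle. If this cycle has length $L$, then $m_*(C)\ge L$ and $v(C)\le\rho_L$.*

*Proof.* A feasible direction at $\sigma$ has zero row and column sums, and is negative only on $\sigma$. By cycle decomposition (see [1, Theorem 3]), it is a nonnegative combination of cycles lying within its support. Thus $q(\sigma;\mathcal I)<0$ exactly when $\mathcal I$ contains the entries of a negative cycle. A cycle of length $\ell$ occupies $\ell$ rows and $\ell$ columns.

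Every feasible $X$ is a convex combination $\sum\lambda_\sigma\sigma$. Averaging feasible directions gives $q(X;\mathcal I)\le\sum\lambda_\sigma q(\sigma;\mathcal I)$, and (i) follows. Under the hypothesis of (ii), every non-optimal $\sigma$ has a cycle of length at most $m$ and weight at most $-\operatorname{gap}(\sigma)/n$. The same averaging proves (ii).

All cycles at the optimum have positive weight, so the second-best permutation is obtained by applying just one. Its only negative cycle is the one leading back to the optimum. This proves (iii). ∎

## 3 A reference law for dual potentials

For $s,t\in\mathbb R^n$ with $s_1=0$, put
$$a_{ij}=t_i-s_j,\qquad W(s,t)=\exp\Big(-\sum_{i,j}a_{ij}^+\Big),\qquad d_i=\#\{j:s_j<t_i\}.$$
A triple $(s,t,f)$, where $f:[n]\to[n]$, is *admissible* if $a_{ii}>0$ and $a_{i,f(i)}>0$ for all $i$. Let $\mathbb Q$ be the measure on admissible triples with density $n!\,n^{-2}W(s,t)$, with respect to Lebesgue measure in $(s_2,\dots,s_n,t)$ and counting measure in $f$.

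Write $s_{(1)}<\dots<s_{(n)}$ for the ordered values of $s$. Given $(s,t)$, the values $f(i)$ are independent, and $f(i)$ is uniform on the $d_i$ indices with the smallest $s_j$.

**Lemma 2.** *$\mathbb Q$ is a probability measure with the following properties.*

(i) *The relative order of the $2n$ numbers $s_i,t_i$ is distributed as that of $S_i,T_i$, where the $2n$ variables $S_i$ and $T_i-S_i$ are independent $\mathrm{Exp}(1)$.*

(ii) *Given this order and $f$, the consecutive spacings $g_1,\dots,g_{2n-1}$ of the numbers $s_i,t_i$ are independent exponential variables. The rate of $g_k$ is at least $k(2n-k)/4$.*

*Proof.* Fix an order in which each $s_i$ precedes $t_i$. Let $\alpha_k$ count the $s$-points among the first $k$ points, and let $\alpha'_k$ count the $t$-points after the first $k$ points. Then
$$\sum_{i,j}a_{ij}^+=\sum_{k=1}^{2n-1}\alpha_k\alpha_k'g_k,\qquad \alpha_k\ge k/2,\qquad \alpha_k'\ge n-k/2 .$$
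Passing to the spacings has unit Jacobian, which gives (ii).

If point $k+1$ is $t_i$, then $\alpha_k=d_i$. If it is $s_{(j)}$, then $\alpha_k=j-1$. Hence $\prod_{k=1}^{2n-1}\alpha_k=(n-1)!\prod_id_i$. There are $\prod_i d_i$ admissible maps, so the order has mass
$$\frac{n!}{n^2}\cdot\frac{\prod_i d_i}{\prod_{k=1}^{2n-1}\alpha_k\alpha_k'}=\prod_{k=0}^{2n-1}\frac1{\alpha'_k},\qquad\text{where }\alpha_0'=n .$$
This is the probability of the order when, at each step, we draw uniformly a label that has not yet appeared twice. By lack of memory, the clocks $S_i,T_i$ perform exactly these draws. ∎

From now on we generate the order from the clocks, and then draw $f$ and the spacings. Given $S=(S_i)$, the pairs $(d_i,f(i))$ are independent.

Call $f$ *connected* if it has exactly one periodic orbit, which we denote by $Z$. Let $\mathcal F_\ell$ be the event that $f$ is connected and $|Z|=\ell$, and put $\mu_\ell=\mathbb Q(\mathcal F_\ell)$. On $\mathcal F_1$, the map $f$ is a tree directed toward its fixed point, which we call the *root*.

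**Lemma 3.**

(i) *$\sum_\ell\ell\mu_\ell\le1$.*

(ii) *$\mu_1=1/n$. Given $\mathcal F_1$, the value $d_o$ at the root $o$ is uniform on $[n]$.*

(iii) *$\mu_\ell\le1/n$ for every $\ell$.*

*Proof.* Condition on $S$, and renumber so that $S_1<\dots<S_n$. Put $\pi_i=e^{-S_i}$, $\pi_{n+1}=0$ and $\delta_d=\pi_d-\pi_{d+1}$. Then $\mathbb Q(d_i=d\mid S)=\delta_d/\pi_i$ for $d\ge i$. Therefore
$$\mathbb Q(f(i)=j\mid S)=\frac{b_{ij}}{\pi_i},\qquad b_{ij}=\sum_{d\ge\max(i,j)}\frac{\delta_d}{d}.$$

The Laplacian of the symmetric weights $b_{ij}$ is $\sum_d\delta_d\Pi_d$, where $\Pi_d$ is the orthogonal projection onto the zero-sum vectors supported on $[d]$. These projections are nested, so the eigenvalues are $0,\pi_2,\dots,\pi_n$.

Let $A_o$ be the event that every orbit of $f$ visits $o$. It does not involve $(d_o,f(o))$. The matrix-tree theorem gives
$$\mathbb Q(A_o\mid S)=\frac{\pi_2\cdots\pi_n/n}{\prod_{i\ne o}\pi_i}=\frac{\pi_o}{n\pi_1}\le\frac1n .$$
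The event $A_o$ occurs exactly when $f$ is connected and $o\in Z$. Summing over $o$ proves (i).

Given $S$, the probability of a tree whose root has $d_o=d$ is
$$\sum_{o\le d}\frac{\pi_o}{n\pi_1}\cdot\frac{\delta_d}{\pi_o}\cdot\frac1d=\frac{\delta_d}{n\pi_1}.$$
The numbers $\delta_d/\pi_1$ are the spacings of $n-1$ uniform points in $[0,1]$. Each has mean $1/n$, which proves (ii).

For (iii) we use an injection in the spirit of Joyal [14]. Fix $(s,t)$, an admissible $f\in\mathcal F_\ell$ and an index $j$. Let $y$ be the first point of $Z$ on the orbit of $j$, and let $o=f^{\ell-1}(y)$. Redefining $f(o)=o$ gives an admissible tree $f'$.

The pair $(f',j)$ determines $f$, because $y$ lies $\ell-1$ steps before the root on the path from $j$. Thus $\mathcal F_\ell$ contains no more admissible maps than $\mathcal F_1$. All admissible maps are equally likely, so $\mu_\ell\le\mu_1$. ∎

A lower bound on a cost entry is informative only when it is positive. We therefore need to know that long paths of $f$ do not remain among rows with small $t_i$.

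Put $h=\lfloor n/64\rfloor$, and fix an integer $r\ge2$. For each path $j,f(j),\dots,f^{2r-1}(j)$ of distinct points, consider the $r$-th smallest value of $t$ on it. Let $R\ge0$ be the least number such that all these values are at least $s_{(h)}-R$. In particular:

$$\text{every such path has at least $r$ points $i$ with } t_i\ge s_{(h)}-R. \tag{1}$$

**Lemma 4.** *For all $y\ge0$, we have $\mathbb Q(R>y)\le n^2\,2^{-r}e^{-rny/8}$.*

*Proof.* Suppose that the path from $j$ witnesses $R>y$. Let $i_*$ carry its $r$-th smallest value of $t$, and put $b=d_{i_*}$. The $r$ points of the path with $t_i\le t_{i_*}$ all satisfy $s_i<t_{i_*}$ and $d_i\le b$. Also $s_{(b)}<t_{i_*}<s_{(h)}-y$. Hence
$$r\le b<h,\qquad s_{(h)}-s_{(b)}>y .$$

Fix such $j$ and $b$. Let $B$ be the event that the path from $j$ has $2r$ distinct points, of which at least $r$ satisfy $d_i\le b$. Given $S$, expose the pairs $(d_i,f(i))$ along the path. At each new point, the conditional probability that $d_i\le b$ is at most $U=1-e^{-S_{(b+1)}}$. This variable is the $(b+1)$-st smallest of $n$ uniform variables. Therefore
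$$\mathbb Q(B)\le\binom{2r}{r}\mathbb E\,U^r\le4^r\prod_{k=1}^r\frac{b+k}{n+k}\le\Big(\frac{8b}{n}\Big)^r .$$

The event $B$ depends only on the order and $f$. Condition on both. The difference $s_{(h)}-s_{(b)}$ is a sum of spacings $g_k$ with $b\le k\le2h$, and each has rate at least $kn/4$. Using $(1-x)^{-1}\le e^{2x}$ on $[0,\frac12]$, we obtain
$$\mathbb E\big[e^{rn(s_{(h)}-s_{(b)})/8}\mid\text{order},f\big]\le\prod_{k=b}^{2h}\Big(1-\frac r{2k}\Big)^{-1}\le\Big(\frac{2h}{b-1}\Big)^r\le\Big(\frac{4h}b\Big)^r .$$
By Markov's inequality, each pair $(j,b)$ contributes at most $(32h/n)^re^{-rny/8}\le2^{-r}e^{-rny/8}$. There are at most $n^2$ pairs. ∎

Next we connect $\mathbb Q$ with the costs. Let $C^\circ$ be $C$ with its columns permuted so that the identity is optimal. Under $\mathbb Q$, take further independent $\mathrm{Exp}(1)$ variables $\eta_{ij}$ and set
$$\hat C_{ij}=\begin{cases}a_{ij},&j\in\{i,f(i)\},\\ a_{ij}^++\eta_{ij},&\text{otherwise.}\end{cases}$$

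**Lemma 5.** *For every $o\in[n]$ and every measurable $\Phi\ge0$,*
$$\mathbb E\,\Phi(C^\circ)\le n^2\,\mathbb E_{\mathbb Q}\big[\Phi(\hat C);\ f\text{ is a tree with root }o\big].$$
*Consequently, $\mathbb E\,\Phi(C^\circ)\le\mathbb E_{\mathbb Q}[\Phi(\hat C)\mid\mathcal F_1]$.*

*Proof.* By symmetry, the left side equals $n!\,\mathbb E[\Phi(C);\ \mathrm{id}\text{ is optimal}]$. If the identity is optimal, the arc weights $C_{ij}-C_{ii}$ have no negative cycle. Let $s_i$ be the distance from $i$ to $o$, let $t_i=s_i+C_{ii}$, and let $f$ be a shortest-path tree with root $o$. Shift $s$ and $t$ together so that $s_1=0$. Then $C_{ij}\ge a_{ij}$, with equality when $j\in\{i,f(i)\}$.

For a fixed tree, the linear map from $(s,t)$ to these $2n-1$ entries has determinant $\pm1$, because the reduced incidence matrix of a tree does. Every other entry exceeds $a_{ij}$ with probability $e^{-a_{ij}^+}$, and is then distributed as $a_{ij}^++\eta_{ij}$. Summing over trees proves the first claim. Averaging over $o$ and using $\mu_1=1/n$ proves the second. ∎

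Whenever $C_{ii}=a_{ii}$ for all $i$, telescoping gives
$$w_{\mathrm{id}}(z)=\sum_{i\in z}\big(C_{i,z(i)}-a_{i,z(i)}\big).\tag{2}$$

## 4 The critical width

### 4.1 Wide submatrices do not stall

**Theorem 1.** *For all sufficiently large $n$ and all $40\sqrt n\le m\le n$, the expected number of $m$-slow permutations is at most $1000\,n/m^2$. In particular,*
$$\mathbb P\big(m_*(C)>m\big)\le\frac{1000\,n}{m^2}.$$

*Proof.* The expected number is $n!\,\mathbb P(\mathrm{id}\text{ is }m\text{-slow})$. Suppose that the identity is $m$-slow. Put $\epsilon=\epsilon(\mathrm{id})$ and $r=\lfloor(m-1)/4\rfloor$.

*Step 1: coordinates.* Let $Z$ be a cycle of minimum mean. Its weight is $-|Z|\epsilon<-\epsilon$, so $|Z|>m$. The arc weights $C_{ij}-C_{ii}+\epsilon$, for $i\ne j$, have no negative cycle, and they sum to zero on $Z$.

Pick $o\in Z$. Let $s_i$ be the distance from $i$ to $o$ for these weights, and let $t_i=s_i+C_{ii}$. Shift so that $s_1=0$. Then
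$$C_{ii}=a_{ii},\qquad C_{ij}\ge a_{ij}-\epsilon\quad(i\ne j).\tag{3}$$
Equality holds on a shortest-path tree. Summing around $Z$ shows that it also holds on every arc of $Z$.

Let $f$ follow $Z$ on $Z$, and follow the tree elsewhere. Then $f$ is connected with cycle $Z$, and $C_{i,f(i)}=a_{i,f(i)}-\epsilon$. Since costs are positive, $(s,t,f)$ is admissible.

For fixed $f$, consider the linear map from $(s_2,\dots,s_n,t,\epsilon)$ to the $2n$ entries $C_{ii},C_{i,f(i)}$. Its determinant has absolute value $|Z|$. To see this, eliminate $t$, which leaves the $n$ forms $s_i-s_{f(i)}-\epsilon$. Replace the form indexed by $o$ with the sum of the forms over $Z$, which is $-|Z|\epsilon$. The remaining minor is the reduced incidence matrix of a tree.

*Step 2: constraints from short cycles.* Take any $j$, and let $i=f^k(j)$ with $2r+1\le k\le4r$. Since $k+1\le m<|Z|$, the points $j,f(j),\dots,f^{k+1}(j)$ are distinct. In particular, $j\notin\{i,f(i)\}$.

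Closing the path from $j$ to $i$ by the arc $i\to j$ gives a cycle of length at most $m$. By (2), its weight is $-k\epsilon+C_{ij}-a_{ij}$. This weight exceeds $-\epsilon$, so
$$C_{ij}>a_{ij}+2r\epsilon.\tag{4}$$

Now let $j$ be one of the $h$ indices with $s_j\le s_{(h)}$. By (1), at least $r$ of these $2r$ points $i$ satisfy $a_{ij}\ge-R$. We can therefore select, as a function of $(s,t,f)$, a set of $hr$ distinct entries that satisfy both (4) and $a_{ij}\ge-R$.

*Step 3: integration.* We compare the contribution of each entry with its factor $e^{-a_{ij}^+}$ in $W$.

- A diagonal entry contributes the density $e^{-a_{ii}^+}$.
- An entry $(i,f(i))$ contributes a density of at most $e^{-a_{i,f(i)}^++\epsilon}$.
- A selected entry satisfies (4) with probability at most $e^{-a_{ij}-2r\epsilon}\le e^{-a_{ij}^++R-2r\epsilon}$.
- Any other entry satisfies (3) with probability at most $e^{-a_{ij}^++\epsilon}$.

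The product is at most $W(s,t)\exp(n^2\epsilon+hrR-2hr^2\epsilon)$. Summing over $f$ and including the Jacobian gives
$$n!\,\mathbb P(\mathrm{id}\text{ is }m\text{-slow})\le n^2\,\mathbb E_{\mathbb Q}\big[|Z|e^{hrR};\,f\text{ connected}\big]\int_0^\infty e^{-(2hr^2-n^2)\epsilon}\,d\epsilon .\tag{5}$$

By Lemma 4,
$$\mathbb E_{\mathbb Q}\big[e^{hrR}-1\big]\le n^22^{-r}\frac{hr}{rn/8-hr}\le n^22^{-r}.$$
Using Lemma 3(i) and $|Z|\le n$, the expectation in (5) is therefore at most $1+n^32^{-r}=1+o(1)$.

For large $n$ we have $2hr^2\ge nm^2/600$, while $n^2\le nm^2/1600$. Thus $2hr^2-n^2\ge nm^2/960$, and (5) is at most $1000\,n/m^2$. The last assertion follows from Lemma 1(i). ∎

### 4.2 Narrow submatrices stall

We first show that short cycles at the optimum are rarely cheap. This is a length-sensitive form of an isolation, or winner gap, estimate [15]. Write $w(z)$ for the weight of $z$ at the identity in $C^\circ$.

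**Lemma 6.** *If $m\ge2$ and $\beta\ge2nm$, then*
$$\mathbb E\sum_{|z|\le m}e^{-\beta w(z)}\le\frac{4nm}\beta .$$

*Proof.* Fix a cycle $z$ of length $\ell$, and apply Lemma 5 with a root $o\in z$. For a tree $f$ with this root, let $J=\{i\in z:f(i)\ne z(i)\}$. This set contains $o$. By (2), the weight of $z$ in $\hat C$ is $\sum_{i\in J}x_i$, where $x_i=\hat C_{i,z(i)}-a_{i,z(i)}$.

Given $(s,t,f)$, the variables $x_i$ are independent. The density of $x_i$ is at most one, and it vanishes unless $x_i>0$ and $t_i+x_i>s_{z(i)}$.

For $i\in J$, set $\tilde t_i=t_i+x_i$ and $\tilde f(i)=z(i)$, leaving all other values unchanged. Then $(s,\tilde t,\tilde f)$ is admissible, and $\tilde f$ is connected with cycle $z$. Moreover,
$$W(s,t)\le W(s,\tilde t)\exp\Big(n\sum_{i\in J}x_i\Big).$$
Each pair $(\tilde f,J)$ arises from at most $n^{|J|-1}$ trees $f$.

Put $\gamma=n/(\beta-n)$. Changing variables from $t$ to $\tilde t$ and integrating out the $x_i$ gives
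$$\begin{aligned}\mathbb E\,e^{-\beta w(z)}&\le n^2\,\mathbb Q(f\text{ is connected with cycle }z)\sum_{J\ni o}\frac{n^{|J|-1}}{(\beta-n)^{|J|}}\\&=n\,\mathbb Q(f\text{ is connected with cycle }z)\,\gamma(1+\gamma)^{\ell-1}.\end{aligned}$$
By Lemma 3(iii), the sum over cycles of length $\ell$ is at most $\gamma(1+\gamma)^{\ell-1}$. Since $\gamma\le2n/\beta\le1/m$, the sum over $\ell\le m$ is at most $(1+\gamma)^m-1\le2m\gamma\le4nm/\beta$. ∎

**Theorem 2.** *If $2\le m=o(\sqrt n)$, then w.h.p. $m_*(C)\ge L>m$.*

*Proof.* Let $\Delta=\min_zw(z)$ be the gap of the second-best permutation. For $0<y\le1/(2nm)$, Lemma 6 with $\beta=1/y$ gives
$$\mathbb P(L\le m)\le\mathbb P(\Delta>y)+4e\,nmy .$$
Choose $y$ so that $nmy\to0$ and $n^{3/2}y\to\infty$. It remains to prove that $\mathbb P(\Delta>y)\to0$. By Lemma 5, we may work with $\hat C$ under $\mathbb T=\mathbb Q(\,\cdot\mid\mathcal F_1)$.

Fix $0<\kappa<1/64$. Put $r=\lfloor\kappa\sqrt n\rfloor$ and $b=\lfloor\kappa n\rfloor\le h$, and let $o$ be the root. Lemmas 3(ii) and 4 give
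$$\mathbb T(d_o<b)\le\kappa,\qquad\mathbb T(R>0)\le n^32^{-r}=o(1).$$

Let $Y$ count the indices $j$ that satisfy $s_j<t_o$ and reach $o$ in at most $2r$ steps. For such a $j$, redefining $f(o)=j$ gives an admissible connected map with a marked point $o$ on a cycle of length at most $2r+1$. This operation is injective. Hence
$$\mathbb E_{\mathbb T}Y\le\sum_{\ell\le2r+1}\frac{\ell\mu_\ell}{\mu_1}\le(2r+1)(r+1),\qquad \mathbb T(Y>b/2)\le4\kappa+o(1).$$

Suppose that $d_o\ge b$, $R=0$ and $Y\le b/2$. Then at least $b/2$ indices $j$ satisfy $s_j\le s_{(h)}$ and need more than $2r$ steps to reach $o$. For each of them, (1) provides $r$ points $i$ among $f(j),\dots,f^{2r}(j)$ with $a_{ij}\ge0$. The arc $i\to j$ closes a cycle of weight $\eta_{ij}$, and these weights are independent. Therefore
$$\mathbb P(\Delta>y)\le5\kappa+o(1)+e^{-ybr/2}=5\kappa+o(1).$$
Since $\kappa$ is arbitrary, the proof is complete. ∎

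**Corollary 1.** *For every sequence $\omega_n\to\infty$, w.h.p.*
$$\sqrt n/\omega_n\le m_*(C)\le\omega_n\sqrt n .$$
*The same holds for independent costs with a common density $\varphi$ on $[0,\infty)$ such that $\varphi(x)=1+O(x)$ as $x\downarrow0$. In particular, it holds for uniform costs on $[0,1]$.*

*Proof.* Theorems 1 and 2 give the exponential case. The extension is proved in the appendix. ∎

The stall point in Theorem 2 is very close to optimal. For smaller widths we obtain worse ones by optimizing a perturbed cost matrix, a device familiar from the study of disorder chaos [16].

**Theorem 3.** *If $2\le m\le n^{1/3}/\log n$, then w.h.p. some permutation is a stall point of width $m$ and has gap at least $m^{-3}(\log n)^{-2}$.*

*Proof.* Put
$$\tau=\frac{2}{nm^3(\log n)^2},\qquad\beta=nm\sqrt{\log n}.$$
Let $\xi_{ij},\zeta_{ij}$ be independent standard complex Gaussian variables, and set
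$$C'_{ij}=|\xi_{ij}|^2,\qquad C_{ij}=\big|\sqrt{1-\tau}\,\xi_{ij}+\sqrt\tau\,\zeta_{ij}\big|^2 .$$
Each matrix has independent $\mathrm{Exp}(1)$ entries. We show that the optimal permutation $\sigma$ of $C'$ has the required properties for $C$.

*Step 1: the entries used by $\sigma$ are small.* Lemma 2(ii) gives
$$\mathbb E_{\mathbb Q}\exp\Big(\frac n8\sum_kg_k\Big)\le\exp\Big(\sum_{k=1}^{2n-1}\frac{n}{k(2n-k)}\Big)\le2en .$$
Each diagonal entry of $\hat C$ is at most $\sum_kg_k$. By Lemma 5 and Markov's inequality, the event
$$\max_iC'_{i,\sigma(i)}\le\frac{24\log n}n\tag{6}$$
has probability at least $1-2e/n$.

*Step 2: $\sigma$ has no short negative cycle for $C$.* For $\theta\tau<1$,
$$\mathbb E\big[e^{\theta C_{ij}}\mid\xi\big]=\frac1{1-\theta\tau}\exp\Big(\frac{\theta(1-\tau)C'_{ij}}{1-\theta\tau}\Big).$$
Consider a cycle $z$ at $\sigma$ of length $\ell\le m$. Let $w_\sigma(z)$ and $w'_\sigma(z)\ge0$ be its weights for $C$ and $C'$. Applying the formula to its $2\ell$ entries gives
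$$\mathbb E\big[e^{-\beta w_\sigma(z)}\mid\xi\big]=(1-\beta^2\tau^2)^{-\ell}\exp\Big(-\frac{\beta(1-\tau)}{1+\beta\tau}w'_\sigma(z)+\frac{2\beta^2\tau(1-\tau)}{1-\beta^2\tau^2}\sum_{i\in z}C'_{i,\sigma(i)}\Big).$$

We have $m\beta^2\tau^2\to0$. On the event (6), we also have $\beta^2\tau\sum_{i\in z}C'_{i,\sigma(i)}\le48$. On this event, therefore,
$$\mathbb P(w_\sigma(z)<0\mid\xi)\le Ke^{-\beta w_\sigma'(z)/2}$$
for an absolute constant $K$. By Lemma 6 applied to $C'$, a negative cycle of length at most $m$ exists with probability at most $2e/n+8K/\sqrt{\log n}=o(1)$.

*Step 3: the gap.* Given $\xi$, the cost of $\sigma$ for $C$ has mean $(1-\tau)c^*(C')+n\tau$ and variance at most $2\tau c^*(C')+n\tau^2$.

For standard real Gaussian vectors $G,G'$ with coordinatewise correlation $\varrho\in[0,1]$, the Hermite expansion gives
$$\mathbb E\big(F(G)-F(G')\big)^2\le2(1-\varrho)\,\mathbb E|\nabla F(G)|^2 .$$
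As a function of the underlying real Gaussian variables, $c^*$ satisfies $|\nabla c^*|^2=2c^*$ almost everywhere. Since $\mathbb Ec^*<2$ [5, 6], we obtain $\mathbb E(c^*(C)-c^*(C'))^2\le8\tau$.

Combining these bounds yields
$$\mathbb E\,|\operatorname{gap}(\sigma)-n\tau|\le\sqrt{4\tau+n\tau^2}+2\tau+\sqrt{8\tau}=O(\sqrt\tau).$$
This is $o(n\tau)$, because $n^2\tau\ge2\log n$. Hence w.h.p. $\operatorname{gap}(\sigma)\ge n\tau/2$. Lemma 1(i) completes the proof. ∎

## 5 Convergence rates of random block coordinate descent

Let $3\le p\le\sqrt n$. We consider the following rules from [1], each of which uses about $np$ variables.

- *Uniform* (RBCD$_0$): choose $np$ entries uniformly at random.
- *Band* (RBCD-DB): randomly permute the rows and columns of the pattern $\{(i,j):(i-j)\bmod n<p\}$.
- *Submatrix*: choose $m=\lfloor\sqrt{np}\rfloor$ rows and $m$ columns uniformly at random.
- *Mixed* (RBCD-SDB): use the band rule with a fixed positive probability, and the submatrix rule otherwise.

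**Theorem 4.** *Let $\omega_n\to\infty$. For the uniform, band and mixed rules, w.h.p.*
$$\exp\big(-\omega_n\sqrt n\log n\big)\le v(C)\le\exp\big(-\omega_n^{-1}\sqrt n\log n\big).$$
*The same holds for the submatrix rule alone if $p\to\infty$.*

*Proof.* For the uniform rule, $\rho_\ell=(np)_{2\ell}/(n^2)_{2\ell}$. For the submatrix rule, $\rho_\ell=((m)_\ell/(n)_\ell)^2$. For the band rule, $\rho_\ell=N_\ell/(n)_\ell^2$, where $N_\ell$ counts the embeddings of a labeled cycle with $\ell$ rows and $\ell$ columns into the band.

Each row and column of the band has $p$ entries, so $N_\ell\le np^{2\ell-1}$. Also $N_\ell\ge1$. Indeed, after a cyclic shift the band contains the tridiagonal pattern. In that pattern, the entries $(1,1)$ and $(\ell,\ell)$, together with $(i,i+1)$ and $(i+1,i)$ for $i<\ell$, form a single cycle.

Using $(n)_\ell\ge(n/e)^\ell$, we obtain for all three rules
$$n^{-2\ell}\le\rho_\ell\le n\,(e^2/\sqrt n)^{\ell},\qquad2\le\ell\le n,$$
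where the lower bound for submatrices requires $\ell\le m$. The mixed rule satisfies the upper bound, and satisfies the lower bound up to a constant factor.

We may assume that $\omega_n\le\log n$, and in the submatrix case also that $\omega_n\le p$. By Theorem 1, w.h.p. no permutation is $\lfloor\sqrt{\omega_nn}\rfloor$-slow. Lemma 1(ii) then gives the lower bound on $v(C)$. By Theorem 2, w.h.p. $L\ge\sqrt{n/\omega_n}$. Lemma 1(iii) then gives the upper bound. ∎

**Remark 1.** The upper bound reflects an actual waiting time. Started at the second-best permutation, each method stays there for $1/\rho_L$ iterations on average. The accelerated method ARBCD of [1] does the same, because its momentum vector is zero until the first move. A generic small perturbation of the example in Section 1 has $L=n$, so the worst-case order $n\log n$ in the exponent of [1] cannot be improved.

**Remark 2.** The slowdown begins well before exact optimality. Fix $p$, use the uniform or band rule, and start at a stall point of width $m$ given by Theorem 3. For these rules $\rho_\ell\le n(ep/n)^{2\ell}$. An iteration therefore moves with probability at most
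$$\sum_{\ell>m}n^\ell\rho_\ell=O\big((e^2p^2/n)^m\big).$$
Reducing the gap below $m^{-3}(\log n)^{-2}$ from this start takes at least $n^{(1-o(1))m}$ iterations in expectation.

## 6 Conclusion

For uniform marginals and independent exponential or uniform costs, optimality on all submatrices implies global optimality at a width of order $\sqrt n$, whereas the worst case requires width $n$. Above this scale, the submatrix method converges linearly from every plan without any band steps. For exponential costs, the typical contraction constant is $\exp(-\Theta(\sqrt n\log n))$ for each rule in Theorem 4.

Our lower bounds concern the worst starting plan, and we have not shown that the product initialization used in [1] leads to a stall point. We also do not claim that the exponent $3$ in Theorem 3 is sharp. The critical width for nonuniform marginals, and for random point clouds with squared Euclidean cost, is left open.

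## Appendix: Proof of the extension in Corollary 1

Let $\tilde C$ have independent entries with density $\varphi$. Put $\theta=n^{-3/4}$ and $\theta_0=n^{-4/5}$. The laws of $\min(C_{11},\theta)$ and $\min(\tilde C_{11},\theta)$ have squared Hellinger distance $O(\theta^3)$. This distance is subadditive over independent entries, and $n^2\theta^3\to0$. We can therefore couple the matrices so that w.h.p. their truncations at $\theta$ coincide.

Call an entry *light* if it is at most $\theta_0$. W.h.p., every set of $k\ge1$ rows has light entries in more than $\min(kn^{1/10},n/2)$ columns, and the same holds with rows and columns exchanged. It suffices to check $k\le n^{9/10}$, where a union bound gives a failure probability of at most
$$2\sum_{k\ge1}n^{k+kn^{1/10}}e^{-kn^{1/5}/2}=o(1).$$

Assume that both events hold. For any permutation $\sigma$, call the arc $i\to j$ light if the entry $(i,\sigma(j))$ is light. Ten light steps, forward or backward, reach more than $n/2$ rows. Hence any two rows are joined by a light path of at most $20$ arcs, and every row lies on a light cycle of length between $2$ and $21$.

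It follows that a permutation using an entry larger than $21\theta_0$ has a negative cycle of length at most $21$ for both matrices. On all other permutations the two costs agree. In particular, the optima agree.

Now let $\sigma$ be non-optimal with all its entries at most $21\theta_0$. Take a negative cycle for $C$ of length at most $m_*(C)$. An arc whose entry is at least $\theta$ has weight at least $\theta-21\theta_0>20\theta_0$. Replace every such arc by a light path, which has weight at most $20\theta_0$. The result is a closed walk of length at most $20\,m_*(C)$ with the same negative weight for both matrices. It contains a negative cycle for $\tilde C$.

Since $m_*(C)\ge2$, Lemma 1(i) gives $m_*(\tilde C)\le20\,m_*(C)$. The argument is symmetric, so also $m_*(C)\le20\,m_*(\tilde C)$. ∎
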